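# Single-copy agnostic learning of stabilizers without a fidelity threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bittel, Eisert, Gong, Mele and Schatzki left open whether single-copy measurements can efficiently find a nearly closest stabilizer state when the stabilizer fidelity is below $\sqrt{2/3}$. Schubr treated inputs that are diagonal in the target eigenbasis and have uniformly positive target-signed expectations, using $O(n^{1+\varepsilon})$ copies and $2^{O(n/\log\log n)}$ time. We remove both structural hypotheses and, with two learners, improve each resource. For an arbitrary mixed state, the first learner reaches any fixed accuracy with $O(n)$ copies, which is optimal. Throughout Schubr's parameter range it attains $n^{1+o(1)}$ copies within the same time bound. The second learner uses $2^{O(\sqrt{n\log n})}$ time and copies at fixed accuracy, and $2^{O(\sqrt n\log^2 n)}$ at inverse-polynomial accuracy. It calls no noisy-parity solver. A short adaptive walk exposes a subspace of stabilizers, and the low-degree closure of the measurement outcomes provides a membership oracle from which they can be decoded. Polynomial time at low fidelity remains open.

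**Keywords.** stabilizer states; agnostic tomography; single-copy measurements; polynomial method; noisy parity.

## 1 Models and main results

Both learners move a measurement basis toward the unknown stabilizer basis, one Pauli direction at a time. At low fidelity this motion can drift the wrong way. The first learner uses one shared data set to select a filter after which the drift is favorable. The second pays for about $\sqrt{n\log n}$ consecutive favorable steps and then decodes the stabilizers that those steps expose.

For an $n$-qubit density matrix $\rho$, let $F(\rho)=\max_t\langle t|\rho|t\rangle$ over pure stabilizer states, and call any maximizer *closest* to $\rho$. The agnostic task is to output the tableau of a stabilizer state with

$$\langle t|\rho|t\rangle\ge F(\rho)-\eta. \tag{1}$$

Bittel et al. [2, Theorem III.1] solve it in polynomial time with $O(n)$ single copies, at fixed accuracy and confidence, given a fixed floor $F(\rho)\ge f_0>\sqrt{2/3}$. They ask whether the floor is needed. Schubr [1, Theorem 1.1] replaces it by two hypotheses:

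- $\rho$ is diagonal in the eigenbasis of a target stabilizer state;
- every target-signed stabilizer has expectation at least $\mu_0\ge2^{-(\log n)^\gamma}$, for a fixed $\gamma<1$.

We assume neither. Our measurement model is that of [1]. Each independent copy undergoes Clifford gates and computational-basis measurements, chosen from earlier outcomes, and is discarded before the next arrives. Copies rejected by a filter are counted. Logarithms are binary, and uniform choices from finite sets are taken to be exact. The failure probability $\delta\in(0,1/3)$ is fixed, and the implied constants in the two theorems depend on nothing else.

**Theorem 1.1 (Linearly many copies).** *For every integer $a\ge1$ and $\eta\in(0,1/2]$, a single-copy learner achieves (1) on every $\rho$ with probability at least $1-\delta$. It uses*

$$N=n\,\eta^{-O(a2^a)}$$

*copies, $\operatorname{poly}(n)$ gates per copy, and classical time $\big(2^{O(n/a)}+\eta^{-O(\log(1/\eta))}\big)\operatorname{poly}(N)$.*

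**Theorem 1.2 (Square-root exponent).** *Let $n\ge2$, $2^{-n^{1/3}}\le\tau\le1/2$ and $\eta\in(0,1/2]$. A single-copy learner achieves (1) with probability at least $1-\delta$ on every $\rho$ with $F(\rho)\ge\tau$. Its copies, gates and classical time are at most*

$$\operatorname{poly}(1/\eta)\cdot2^{O\left(\sqrt{n\log n}\,\log^{3/2}(1/\tau)\right)}.$$

Taking $\tau=\eta$ removes the promise, because every output satisfies (1) when $F(\rho)<\eta$.

**Corollary 1.3 (Three regimes).** *On arbitrary inputs, (1) is achievable with:*

1. *$O(n)$ copies and time $O(2^{cn})$, for any fixed $\eta,c>0$;*
2. *$n^{1+o(1)}$ copies and time $2^{O(n/\log\log n)}$, for $\eta\ge2^{-O((\log n)^\gamma)}$ with fixed $0<\gamma<1$;*
3. *copies and time $2^{O(\sqrt n\log^2n)}$, for $\eta\ge n^{-O(1)}$.*

*For the diagonal positive-spectrum inputs of [1], each statement gives exact recovery of the target, with $\mu_0$ in place of $\eta$.*

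*Proof.* For the first statement take a large constant $a$. For the second take $a=\max\{1,\lfloor\frac{1-\gamma}2\log\log n\rfloor\}$, so that $a2^a\log(1/\eta)=o(\log n)$. For the third take $\tau=\eta$. On the inputs of [1], every stabilizer state other than the target has fidelity at most $F(\rho)-\mu_0/2$ [1, Lemma 2.1], so $\eta=\mu_0/3$ forces the target. □

The second regime contains the main theorem of [1], with fewer copies and no restriction on the input. The first has the optimal number of copies. Indeed, for $\eta<1/2$, (1) identifies each of the $2^{\Theta(n^2)}$ pure stabilizer inputs, so Holevo's bound requires $\Omega(n)$ copies. The third lowers the time exponent from $n^{1-o(1)}$ to $n^{1/2+o(1)}$, at the price of more copies.

### 1.1 Relationship to earlier work

The closest results are [1] and [2]. For arbitrary inputs, global Clifford shadows [4] with exhaustive comparison use $O(n^2/\eta^2)$ single copies and $2^{O(n^2)}$ time at fixed accuracy. The local search of [19] certifies its answer at fidelity above $\cos^2(\pi/8)$. Stabilizer bootstrapping [3] runs in polynomial time at fixed accuracy, but it measures pairs of copies jointly, as do the noise-tolerant learners of [14, 18].

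The basis update is that of [2]. Their observation that it only slows down on pure states of small stabilizer nullity underlies Proposition 3.2. Obtaining noisy parities from single copies follows [1, 16], and the parity solver combines [5] with Lyubashevsky's resampling [6]. Reducing Fourier search to noisy parity goes back to [13], and [14] isolates a Pauli coefficient of Bell data by a random restriction. Probing a coset for a large Pauli expectation appears in the tester of [15]. The new steps in Theorem 1.1 are a subspace on which a spectral gap holds without any promise, and a score that compares all candidate filters on the same data.

The parity route of [1] cannot reach Theorem 1.2 with known solvers, which need time $2^{O(n/\log n)}$ at constant noise even with unlimited examples [5]. We use the monomial lift of [7] instead. It is applied in [1, 14] at codimension proportional to $n$, with uniform outliers. Finite-degree closures were studied in [10]. Here the closure serves as an oracle for the Goldreich–Levin algorithm [11, 12], which allows arbitrary outliers. The walk creates the required codimension, whereas [1, Theorem 1.2] assumes that a suitable frame is supplied. The outer loop of Section 5 is the bootstrapping scheme of [3], and Lemma 5.1 adapts the anticoncentration argument of [3, 17] to single copies.

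## 2 Filtering and algorithmic inputs

Let $V=\mathbb F_2^{2n}$ carry the symplectic form $[\cdot,\cdot]$. Write $W_v$ for the Hermitian Pauli with label $v$, and $f_\rho(v)=\operatorname{Tr}(\rho W_v)$. We use the standard bounds

$$\sum_vf_\rho(v)^2\le2^n,\qquad f_\rho(u)^2+f_\rho(v)^2\le1\quad\text{if }[u,v]=1. \tag{2}$$

A *signing* of an isotropic subspace $H$ is a choice $G_h=\pm W_h$ with $G_hG_{h'}=G_{h+h'}$. For signed $H$ put

$$\Pi_H=|H|^{-1}\sum_{h\in H}G_h,\qquad q_H=\operatorname{Tr}(\rho\Pi_H),\qquad\rho_H=\Pi_H\rho\Pi_H/q_H.$$

*Measuring $H$* returns each signing with its probability $q_H$ and leaves the state $\rho_H$. Two signings differ by $(-1)^\chi$ for a linear functional $\chi$ on $H$. The signings of a Lagrangian correspond to a basis of stabilizer states.

The Fourier coefficients of a law on a binary vector space are the expectations of its characters. By Cauchy–Schwarz and Parseval,

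$$\operatorname{TV}(p,p')\le\tfrac12\|\widehat p-\widehat{p'}\|_2. \tag{3}$$

**Lemma 2.1 (Filtering).** *Let $q_H>0$. From a stabilizer state $t$ one can efficiently compute another, $t'$, with $\langle t'|\rho|t'\rangle\ge q_H\langle t|\rho_H|t\rangle$. If $s$ is closest to $\rho$ and $\Pi_H|s\rangle=|s\rangle$, then $q_H\ge F(\rho)$, and $s$ is closest to $\rho_H$ with fidelity $F(\rho)/q_H$.*

*Proof.* Tableau simulation writes $\Pi_H|t\rangle=c|t'\rangle$ with $|c|\le1$. Then $q_H\langle t|\rho_H|t\rangle=|c|^2\langle t'|\rho|t'\rangle\le F(\rho)$. Under the second hypothesis, equality holds for $t=s$. □

**Lemma 2.2 (Selection).** *Suppose a trial outputs a stabilizer state of fidelity at least $F(\rho)-\eta/2$ with probability at least $p$. Then $r=\lceil p^{-1}\ln(2/\delta)\rceil$ trials and $O(r\eta^{-2}\log(r/\delta))$ further copies achieve (1) with probability at least $1-\delta$.*

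*Proof.* Some trial succeeds except with probability $\delta/2$. Estimate each output's fidelity to within $\eta/4$ by direct measurement, with total failure probability $\delta/2$, and keep the best. □

A *step* from a Lagrangian $M$ on input $\sigma$ is the following form of the update in [2]. Measure $M$ on two separate copies, and let $\chi$ be the difference of the outcomes. If $\chi=0$, set $M'=M$. Otherwise $(\ker\chi)^\perp/\ker\chi$ is a plane, so $\ker\chi$ lies in exactly three Lagrangians. Choose $M'$ uniformly from the two other than $M$.

**Lemma 2.3 (One step).** *Let $C$ be isotropic and $D=C\cap M$. A step changes $\dim(C\cap M)$ by at most one, and $D\le M'$ if $\chi$ vanishes on $D$. If $\chi=[u,\cdot]$ with $u\in C\setminus M$, then $C\cap M'=D+\langle u\rangle$ with probability at least $1/2$.*

*Proof.* The space $C\cap\ker\chi$ has codimension at most one in both $C\cap M$ and $C\cap M'$. This gives the first two claims. In the last case $\chi$ vanishes on $D$, and $\ker\chi+\langle u\rangle$ is one of the two choices. □

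A *noisy parity of bias $\lambda$* gives independent examples $(x,x\cdot y+e)$. Here $y\in\mathbb F_2^n$ is secret, $x$ is uniform, and $e$ is independent of $x$ with $\mathbb E(-1)^e=\lambda$.

**Proposition 2.4 (Parity input [5]).** *There is an absolute constant $c_0$ with the following property. Given an integer $a\ge1$ and a lower bound $\lambda_0\in(0,1/4]$ on the bias, the secret can be found with probability at least $9/10$ using at most $(n2^{n/a}\lambda_0^{-2^a})^{c_0}$ examples and operations.*

We need the resampling argument of [6] with explicit parameters.

**Proposition 2.5 (Few examples).** *For $a\ge1$ and $\epsilon\in(0,1/2]$, a noisy parity of bias at least $\epsilon$ can be solved with probability at least $2/3$ from $m=n\epsilon^{-O(a2^a)}$ examples, in time $2^{O(n/a)}\operatorname{poly}(m)$.*

*Proof.* Put $\Lambda=a2^a\log(2/\epsilon)$, $w=\lceil n/\Lambda\rceil$ and $\theta=2^{-(4c_0+5)\Lambda}$. The example law on $\mathbb F_2^{n+1}$ has nonzero Fourier coefficients only at $0$ and $(y,1)$. With $m=O(n/\theta^2)$ examples, all empirical coefficients are accurate to within $\theta$, except with probability $1/10$.

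Fix such a sample. Generate new examples as sums of $w$ independent draws from it. Their coefficient at $(y,1)$ is at least $\lambda_0=(\epsilon/2)^w$, and their other nontrivial coefficients have magnitude at most $\theta^w$. By (3), their law is within $2^n\theta^w$ of a noisy parity with secret $y$ and bias at least $\lambda_0$.

Since $\max(n,\Lambda)\le w\Lambda\le n+\Lambda$, Proposition 2.4 uses at most

$$(n2^{(2n+\Lambda)/a})^{c_0}\le2^{4c_0w\Lambda}$$

new examples. Their total variation error is at most $2^{-4w\Lambda}\le1/16$. The three failure probabilities sum to less than $1/3$. □

## 3 A spectral gap without a promise

The positivity hypothesis of [1] separates the target syndrome from every other syndrome. The next lemma obtains such a separation for any input by passing to a subspace of small index.

**Lemma 3.1 (Core subspace).** *Let $S$ be an $n$-dimensional binary space and $g:S\to[-1,1]$. Write $g[X]=2^{-n}\sum_{v\in X}g(v)$. If $g[S]\ge2\alpha>0$, some subspace $C$ satisfies*

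$$g[C]\ge g[S]-\alpha,\qquad g[C\setminus C']>\alpha^2\quad\text{for every hyperplane }C'\text{ of }C.$$

*Proof.* Start with $C=S$, and replace $C$ by a violating hyperplane while one exists. Each replacement lowers $g[C]$ by at most $\alpha^2$. After $r\le1/\alpha$ replacements we have $2^{-r}\ge g[C]\ge\alpha$, so $r+1\le2^r\le1/\alpha$. By induction there are at most $1/\alpha$ replacements. □

For $0<\alpha\le1/2$ set

$$\xi=\alpha^3/1000,\qquad E(\sigma)=\{v:|f_\sigma(v)|\ge1-\xi\},\qquad e(\sigma)=2^{-n}|E(\sigma)|. \tag{4}$$

**Proposition 3.2 (Endpoint for approximate codes).** *For every state $\sigma$, using $O(n/\alpha+\alpha^{-2})$ single copies and time $\operatorname{poly}(n/\alpha)$, one finds with probability at least $9/10$ a stabilizer state with $\langle t|\sigma|t\rangle\ge e(\sigma)-2\alpha$.*

*Proof.* Take $T=\lceil11(n+4)/\alpha\rceil$ steps from any Lagrangian. Measure the final Lagrangian $\lceil320/\alpha^2\rceil$ times and return the most frequent outcome. In the analysis we may assume $e(\sigma)\ge2\alpha$.

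*A code containing almost all of $\sigma$.* By (2), the labels in $E(\sigma)$ commute, so they lie in a Lagrangian. Apply Lemma 3.1 to their indicator. This gives an isotropic $C$ with

$$\beta:=2^{-n}|C|\ge e(\sigma)-\alpha\ge\alpha.$$

Two independent measurements of $C$ disagree on a given $v\in E(\sigma)\cap C$ with probability $(1-f_\sigma(v)^2)/2\le\xi$. If the outcomes differ at all, they disagree on the complement of a hyperplane, hence on more than $\alpha^22^n$ such labels. They therefore differ with probability at most $\zeta:=\xi/\alpha^2=\alpha/1000$.

It follows that one signing of $C$ has probability at least $1-\zeta$. Thus $f_\sigma^2\ge1-4\zeta$ on $C$, and (2) gives $f_\sigma^2\le4\zeta$ outside $C^\perp$.

*Drift.* At a Lagrangian $M$, put $D=C\cap M$ and $d=\dim C-\dim D$. By Lemma 2.3, $d$ rises with probability at most $2\zeta$.

Suppose $d\ge1$. The space $M_1=M\cap C^\perp$ has dimension $n-d$ and contains $D$, with $|D|/|M_1|=\beta$. The functionals on $M$ that vanish on $M_1$ are exactly the $[u,\cdot]$ with $u\in C$. Since $\mathbb E(-1)^{\chi(v)}=f_\sigma(v)^2$,

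$$P:=\mathbb P(\chi|_{M_1}=0)=|M_1|^{-1}\sum_{v\in M_1}f_\sigma(v)^2\ge\beta(1-4\zeta),$$

$$\mathbb P(\chi=0)=2^{-n}\sum_{v\in M}f_\sigma(v)^2\le P/2+4\zeta.$$

The difference of these probabilities is at least $\alpha/2-6\zeta\ge2\alpha/5$. So $d$ falls with probability at least $\alpha/5$, and $\mathbb E2^{d'}\le(1-\alpha/10+2\zeta)2^d$.

Including the case $d=0$, the potential $Y=2^d-1$ satisfies

$$\mathbb E[Y'\mid M]\le(1-\alpha/11)Y+2\zeta.$$

After $T$ steps, $\mathbb EY\le e^{-4}+22\zeta/\alpha<1/20$. Hence $C\le M$ except with probability $1/20$.

*Output.* When $C\le M$, the dominant signing of $C$ has $1/\beta$ extensions to $M$. One of them has probability at least $\beta-\zeta$. An empirical law on $m$ samples has mean squared $\ell_2$ error at most $1/m$. So all frequencies are accurate to within $\alpha/4$ except with probability $1/20$. The output then has fidelity at least $\beta-\zeta-\alpha/2\ge e(\sigma)-2\alpha$. □

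By Lemma 2.1, it now suffices to find a signed $H$ for which $q_He(\rho_H)$ is nearly $F(\rho)$.

## 4 A scored filter and the copy ledger

Write $f=f_\rho$ and $F=F(\rho)$.

**Lemma 4.1 (Sparse table).** *Let $\epsilon\in(0,1/2]$. Let $U$ be a union of at most $1/\epsilon$ given isotropic subspaces, with $\sum_{v\in U}f(v)^2\le1/\epsilon$. Except with probability $\epsilon$, one can list a function $\widetilde f$ with $|\widetilde f-f|\le\epsilon$ on $U$, supported on labels with $|f|\ge\epsilon/2$. This takes $N_0=n\epsilon^{-O(a2^a)}$ single copies and time $2^{O(n/a)}\operatorname{poly}(N_0)$.*

*Proof.* Take one of the subspaces, $M$, and fix a reference signing. Measuring $M$ gives a functional $x$ on $M$ with $\mathbb E(-1)^{x(v)}=\pm f(v)$, where the sign is known. Collect $m$ outcomes, with $m$ as in Proposition 2.5.

Let $j=\lceil\log(100m^2/\epsilon)\rceil$, and let $K$ be the kernel of a uniformly random linear map $M\to\mathbb F_2^j$. For a representative $u_0$ of each nonzero coset of $K$, and for each bit $b$, run the parity solver on the examples $(x|_K,\,x(u_0)+b)$. Pad the features to length $n$ with uniform bits. Read its answer as an element $y\in K$, and record $u_0+y$. All calls reuse the same $m$ outcomes.

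Fix $u\in M\setminus\{0\}$ with $|f(u)|\ge\epsilon$. It lies in $K$ with probability $2^{-j}$. Let $\Sigma$ be the sum of $f(v)^2$ over $(K+\langle u\rangle)\setminus\{0,u\}$. Each label other than $0,u$ enters this sum with probability at most $2^{1-j}$, so $\mathbb E\Sigma\le2^{1-j}/\epsilon$.

Suppose $u\notin K$. By (3), the law of $x$ on $K+\langle u\rangle$ is within $\sqrt\Sigma/2$ of the law that keeps only the coefficients at $0$ and $u$. Under that law, $x|_K$ is uniform and independent of $x(u)$. For the coset containing $u$ and the right $b$, the examples are then a noisy parity with secret $u+u_0$ and bias $|f(u)|$. So $u$ is recorded with probability at least

$$\frac23-2^{-j}-\frac m2\sqrt{2^{1-j}/\epsilon}\ge\frac12.$$

At most $\epsilon^{-3}$ labels of $U$ have $|f|\ge\epsilon$. Thus $O(\log(1/\epsilon))$ repetitions per subspace record all nonzero ones, except with probability $\epsilon/2$. Record $0$ as well.

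Another $O(\epsilon^{-2}(n+\log(1/\epsilon)))$ outcomes per subspace estimate every mean on $U$ to within $\epsilon/4$, except with probability $\epsilon/2$. Keep the recorded labels whose estimates have magnitude at least $3\epsilon/4$, and set $\widetilde f=0$ elsewhere. □

We now prove Theorem 1.1. We may assume $F\ge\eta$. With $\xi$ as in (4), set

$$\alpha=\eta/12,\qquad k=\lceil2\log(1/\xi)\rceil,\qquad J=2^k,\qquad\epsilon=2^{-4k}.$$

Then $k\ge40$ and $1/\epsilon=\eta^{-O(1)}$. If $n\le k$, estimate all $4^n$ Pauli means to within $\eta/2$. This determines every stabilizer fidelity to that accuracy, and exhaustive search over $2^{O(k^2)}$ states meets the claimed bounds. Assume $n>k$.

**The trial.** Draw a uniform isotropic subspace $B$ of dimension $n-k$ and independent uniform labels $u_1,\dots,u_J\in V$. Put

$$U_0=B^\perp,\qquad U=\bigcup_{i=1}^J(U_0+\langle u_i\rangle).$$

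With $B_i=B\cap u_i^\perp$, the $i$th term is $B_i^\perp$. It is a union of at most $4^{k+1}$ isotropic spaces $B_i+\langle v\rangle$. Since $J4^{k+1}\le1/\epsilon$, we can run Lemma 4.1 on $U$. Abort if the table has more than $4\epsilon^{-3}$ entries.

Enumerate the signed isotropic spaces $H$ spanned by at most $k$ listed labels of $U_0$. For $v\in U\cap H^\perp$,

$$q_H=\mathbb E_{h\in H}\operatorname{Tr}(\rho G_h),\qquad q_Hf_{\rho_H}(v)=\mathbb E_{h\in H}\operatorname{Tr}(\rho G_hW_v).$$

Every Pauli here has its label in $U$. Substituting table values gives estimates $\widetilde q_H$ and $\widetilde r_H(v)$ of the two quantities. Discard $H$ if $\widetilde q_H<\alpha$. For the remaining candidates define

$$\widetilde E_H=\{v\in U\cap H^\perp:|\widetilde r_H(v)|\ge(1-\xi/2)\widetilde q_H\},$$

$$\operatorname{score}(H)=\frac{\widetilde q_H}J\sum_{i=1}^J\min\{1,\,2^{-k}|\widetilde E_H\cap(u_i+U_0)|\}.$$

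The set $\widetilde E_H$ lies in $H+\operatorname{supp}\widetilde f$, so each score takes time $\operatorname{poly}(n/\eta)$. Choose $H$ of largest score, run Proposition 3.2 on $\rho_H$, and lift its output by Lemma 2.1.

**The table is accurate.** A nonzero label lies in $U_0$, or in a given $u_i+U_0$, with probability at most $2^{k-n}$. By (2), $\mathbb E\sum_Uf^2\le(J+2)2^k$. Markov's inequality and Lemma 4.1 show that, except with probability $0.02$, we have $\sum_Uf^2\le1/\epsilon$ and the table is correct. For every remaining candidate,

$$|\widetilde q_H-q_H|\le\epsilon,\qquad\left|\frac{\widetilde r_H(v)}{\widetilde q_H}-f_{\rho_H}(v)\right|\le\frac{2\epsilon}\alpha\le\frac\xi4. \tag{5}$$

In particular, $\widetilde E_H\subseteq E(\rho_H)$.

**No score is too large.** Fix $B$ with $\sum_{U_0}f^2\le1/\epsilon$. Consider all signed spaces with $q_H>0$ that are spanned by at most $k$ labels of $U_0$ with $|f|\ge\epsilon/2$. There are at most $(8\epsilon^{-3}+1)^k\le2^{13k^2}$ of them, and the family does not depend on the $u_i$.

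For each such $H$, the variables $\min\{1,2^{-k}|E(\rho_H)\cap(u_i+U_0)|\}$ are independent and lie in $[0,1]$. Their means are at most $e(\rho_H)$. Hoeffding's inequality bounds the probability that their average exceeds this by $\alpha$ by $e^{-2J\alpha^2}$. Since $2J\alpha^2\ge200\cdot2^{2k/3}$, a union bound shows that, outside a further event of probability $0.01$, every candidate has

$$\operatorname{score}(H)\le q_He(\rho_H)+\alpha+\epsilon. \tag{6}$$

**Some score is large.** Let $s$ be closest to $\rho$, with Lagrangian $S$. Give every subspace of $S$ the signs of $s$, and put $g(v)=\operatorname{Tr}(\rho G_v)$. Then $g[S]=F$. Lemma 3.1 supplies $C\le S$ with

$$2^{-n}|C|\,q_C=g[C]\ge F-\alpha. \tag{7}$$

Call $v\in C$ *heavy* if $g(v)\ge\alpha^2/2$. The hyperplane condition implies that at least $\alpha^22^{n-1}$ heavy labels lie outside each hyperplane of $C$.

A union bound gives $\mathbb P(S\cap B\ne0)\le2^{-k}$. Condition on $S\cap B=0$. Then $R=S\cap U_0=(S+B)^\perp$ has dimension $k$. It is uniform among such subspaces of $S$, since every linear automorphism of $S$ extends to a symplectic map, as in [1, Lemma 3.2].

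The events that two distinct nonzero labels lie in $R$ are negatively correlated. By Chebyshev's inequality, $R$ misses a given set of at least $\alpha^22^{n-1}$ nonzero labels with probability at most $2^{2-k}/\alpha^2$.

Let $H_*$ be the span of the heavy labels in $R$. The difference $q_{H_*}-q_C$ is the total probability of the wrong signings of $C$ that agree with $s$ on $H_*$. A wrong signing agrees with $s$ exactly on a hyperplane. It is counted only if $R$ misses every heavy label outside that hyperplane. Therefore

$$\mathbb E[q_{H_*}-q_C]\le2^{2-k}/\alpha^2.$$

We have $q_{H_*}\ge\eta$ and $2^{-k}\le\xi^2$. Except with probability $0.01$, Markov's inequality gives, for all $v\in C$,

$$|f_{\rho_{H_*}}(v)|\ge1-\frac{2(q_{H_*}-q_C)}{q_{H_*}}\ge1-\frac{800\cdot2^{-k}}{\alpha^2\eta}\ge1-\frac\xi4.$$

Because $\alpha^2/2>\epsilon$, the heavy labels of $R$ are listed. So $H_*$ is a candidate, and (5) gives $C\cap U\subseteq\widetilde E_{H_*}$.

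The independent variables $2^{-k}|C\cap(u_i+U_0)|$ lie in $[0,1]$ and have mean $2^{-n}|C|$. By Hoeffding's inequality and (7), outside a further event of probability $0.01$,

$$\operatorname{score}(H_*)\ge F-2\alpha-\epsilon. \tag{8}$$

**Ledger.** By (6) and (8), the chosen $H$ has $q_He(\rho_H)\ge F-4\alpha$. Proposition 3.2 and Lemma 2.1 then give fidelity at least $F-6\alpha=F-\eta/2$, except with probability $0.1$.

Since $q_H\ge\alpha/2$, each copy of $\rho_H$ costs at most $2/\alpha$ originals in expectation. Cap their total at one hundred times the resulting bound, which adds failure probability $0.01$. All failure probabilities sum to less than $1/2$.

The table costs $n\eta^{-O(a2^a)}$ copies, and the single endpoint call costs $O(n/\eta^2+\eta^{-3})$. Scoring uses no copies and takes time $2^{O(k^2)}\operatorname{poly}(n)$. Lemma 2.2 completes the proof of Theorem 1.1. □

## 5 A square-root exponent for arbitrary inputs

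Put $L=\log(1/\tau)\in[1,n^{1/3}]$, and now set

$$k=2\left\lceil\sqrt{n\log n/L}\right\rceil,\qquad\ell=\lceil2n(2L+7)/k\rceil.$$

For $n$ above an absolute constant,

$$k\ge\max\{2L+8,\log n\},\qquad k+\ell\le n,\qquad kL^2+\ell\log n=O\big(L^{3/2}\sqrt{n\log n}\big). \tag{9}$$

Smaller $n$ are handled by estimating all Pauli means.

We use the following *waiting bound* twice. Suppose that, until a goal is reached, each attempt succeeds with conditional probability at least $\pi$, and that at most $r$ successes are possible. Then the goal is reached within $m=\lceil2r/\pi\rceil$ attempts with probability at least $1/2$. Indeed, the expected number of successes is at least $m\pi$ times the probability that the goal is missed.

The first lemma shows that a favorable step is never very unlikely, whatever the drift.

**Lemma 5.1 (A step in a new direction).** *Let $s$, with Lagrangian $S$, be closest to $\sigma$, and suppose $F(\sigma)\ge\tau$. Let $M$ be a Lagrangian, $D=S\cap M$, and $D\le S_1\subsetneq S$. With probability at least $\tau^2/6$, a step from $M$ gives $S\cap M'=D+\langle u\rangle$ for some $u\in S\setminus S_1$.*

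*Proof.* Enlarge $S_1$ to a hyperplane of $S$. The symplectic pairing between $S/D$ and $M/D$ is perfect, so $S_1=S\cap v^\perp$ for some $v\in M$.

Since $\langle s|W_v|s\rangle=0$, the vectors $|s_\pm\rangle=(I\pm W_v)|s\rangle/\sqrt2$ are normalized stabilizer states, and $|s\rangle=(|s_+\rangle+|s_-\rangle)/\sqrt2$. Write $\langle s_\pm|\sigma|s_\pm\rangle=b_\pm^2F(\sigma)$ with $b_\pm\ge0$. Maximality gives $b_\pm\le1$. The triangle inequality, applied after multiplying by $\sigma^{1/2}$, gives $b_++b_-\ge\sqrt2$. Hence

$$b_+b_-\ge b_++b_--1\ge\sqrt2-1.$$

Both $s_\pm$ have the signs of $s$ on $D$. So a measurement of $M$ returns those signs together with $W_v=\pm1$ with probability at least $b_\pm^2\tau$. With probability at least $2(\sqrt2-1)^2\tau^2>\tau^2/3$, the difference $\chi$ therefore vanishes on $D$ and has $\chi(v)=1$. By the perfect pairing, $\chi=[u,\cdot]$ for some $u\in S$, and $\chi(v)=1$ means $u\notin S_1$. Apply Lemma 2.3. □

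The classical decoder is proved in Section 5.1. It requires nothing of the distribution outside $A$.

**Proposition 5.2 (Decoding with arbitrary outliers).** *There is an algorithm that samples a law $p$ on $\mathbb F_2^n$, runs in time $n^{O(\ell)}2^{O(k)}$, and lists $2^{O(k)}$ vectors, with the following guarantee. If $A$ is an affine subspace of codimension $k$ and*

$$\sum_{x\in A}\sqrt{p(x)/|A|}\ge\sqrt\tau, \tag{10}$$

*then with probability at least $1/4$ the list contains some $d\ne0$ for which $d\cdot x$ is constant on $A$.*

**Lemma 5.3 (A nearly spanning list).** *For $\sigma$ and $S$ as in Lemma 5.1, one can compute a list $\mathcal L\subseteq V$ of size $2^{O(kL)}$, using $n^{O(\ell)}2^{O(kL)}$ copies and time, such that*

$$\mathbb P\big(\dim\operatorname{span}(\mathcal L\cap S)>n-k\big)\ge1/2.$$

*Proof.* One run draws a uniform Lagrangian $M_0$ and takes $k$ steps, to $M_k$. It then applies Proposition 5.2 to the outcomes of measuring $M_k$. A basis of $M_k$ identifies the listed vectors with Pauli labels.

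Fix $S'\le S$ of dimension at most $n-k$. The standard count gives $\mathbb P(M_0\cap S=0)=\prod_{j=1}^n(1+2^{-j})^{-1}>1/4$; see [1, Eq. (6)]. Suppose $D_i=S\cap M_i$ has dimension $i<k$ and meets $S'$ trivially. Lemma 5.1 with $S_1=S'+D_i$ shows that, with probability at least $\tau^2/6$, the space $D_{i+1}$ has dimension $i+1$ and also meets $S'$ trivially.

Suppose all these events occur. In the eigenbasis of $M_k$, the state $s$ has amplitudes of equal magnitude on an affine subspace $A$ of codimension $k$. The linear functions constant on $A$ correspond exactly to $D_k$. With $p(x)=\langle x|\sigma|x\rangle$,

$$\sqrt\tau\le\|\sigma^{1/2}|s\rangle\|\le\sum_{x\in A}|A|^{-1/2}\|\sigma^{1/2}|x\rangle\|,$$

which is (10). So the run lists an element of $S\setminus S'$ with probability at least $\pi=(\tau^2/6)^k/16$.

Let $\mathcal L$ be the union of $\lceil2n/\pi\rceil$ runs. Before each run, take $S'$ to be the span of the elements of $S$ listed so far. Its dimension can rise at most $n$ times, so the waiting bound applies. □

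**Proof of Theorem 1.2.** A trial starts with $H=0$ and performs at most $\lfloor10L\rfloor+1$ rounds. In a round, put $\sigma=\rho_H$ and compute $\mathcal L$ by Lemma 5.3. Estimate $f_\sigma$ on $\mathcal L$ by direct measurement, with enough copies that all errors are at most $0.05$ with probability at least $1/2$. Let $Q$ be the span of the listed labels whose estimates have magnitude at least $0.8$. A fair coin then selects one of two actions.

- *Finish.* Extend $Q$ to a Lagrangian. Take a uniformly random number $j\in\{0,\dots,k-1\}$ of steps on $\sigma$. Measure the resulting Lagrangian once and output the observed state.
- *Filter.* Adjoin to $H$ a uniform element of $\mathcal L$ with a uniform sign.

Abort if an action is undefined. If a round requests at most $r$ copies of $\sigma$, allow $\lceil\tau^{-1}\ln(2r)\rceil$ preparations per request, and abort when a request fails.

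Fix $s$ closest to $\rho$, and consider a round that begins with $\Pi_H|s\rangle=|s\rangle$. By Lemma 2.1, $q_H\ge\tau$ and $s$ is closest to $\sigma$, with fidelity at least $\tau$. All requests succeed with probability at least $1/2$, independently of the outcomes on accepted copies. With probability at least $1/4$, the list satisfies Lemma 5.3 and the estimates are accurate. The generators of $Q$ then have $|f_\sigma|\ge0.75$, so $Q$ is isotropic by (2). There are two cases.

If $\mathcal L\cap S\subseteq Q$, the Lagrangian extending $Q$ meets $S$ in codimension at most $k-1$. With probability at least $(2k)^{-1}(\tau^2/6)^k\tau$, the trial chooses to finish, guesses that codimension, reaches $S$ by Lemma 5.1, and observes $s$.

Otherwise some $v\in\mathcal L\cap S$ has $|f_\sigma(v)|<0.85$. It lies outside $H$, where all magnitudes equal one. With probability at least $1/(4|\mathcal L|)$, it is adjoined with the sign of $s$. The new filter still fixes $s$, and $q_H$ is multiplied by at most $0.925<2^{-1/10}$.

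Since $q_H\ge\tau$ for every filter fixing $s$, the second outcome can occur at most $10L$ times. Each round has its favorable outcome with conditional probability at least $2^{-O(kL)}$. So the trial outputs $s$ with probability at least $2^{-O(kL^2)}$, at cost $n^{O(\ell)}2^{O(kL)}$. Lemma 2.2 and (9) give the theorem. □

### 5.1 The low-degree closure

Let $\phi(x)$ be the vector, over $\mathbb F_2$, of all squarefree monomials in $x$ of degree at most $\ell$, including $1$. Put $b(d)=\sum_{j\le\ell}\binom dj$. The lifts of a $d$-dimensional affine subspace span at most $b(d)$ dimensions, because affine substitution does not raise degree. We use two known results.

**Lemma 5.4 (Rank bound [8, 9]; see [7, Lemma 19]).** *If $Z\subseteq\mathbb F_2^n$ has at least $2^d$ points, for an integer $d$, then $\dim\operatorname{span}\phi(Z)\ge b(d)$.*

**Lemma 5.5 (Goldreich–Levin [11, 12]).** *For $Z\subseteq\mathbb F_2^n$ put $\widehat Z(d)=2^{-n}\sum_{x\in Z}(-1)^{d\cdot x}$. With $\operatorname{poly}(n/\theta)$ time and membership queries to $Z$, one can list $O(\theta^{-2})$ vectors that, with probability at least $1/2$, include every $d$ with $|\widehat Z(d)|\ge\theta$.*

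**Proof of Proposition 5.2.** Put $r=b(n-k)$ and draw $m=\lceil64r/\tau^2\rceil$ samples. Define

$$Z_i=\{x:\phi(x)\in\operatorname{span}(\phi(x_1),\dots,\phi(x_i))\},\qquad Z=Z_m.$$

Gaussian elimination decides membership in $Z$ in time $\operatorname{poly}(m,b(n))$. Apply Lemma 5.5 with $\theta=2^{-2k}$. The time and list size are as claimed. It remains to show that $Z$ is sparse in the cube but dense in $A$.

*Sparse in the cube.* Let $\ell\le d<n$ and $b'(d)=\sum_{j<\ell}\binom dj$. From $\binom d\ell=\frac{d-\ell+1}\ell\binom d{\ell-1}$ we get $b(d)\le\frac{d+1}\ell b'(d)$. Pascal's rule then gives

$$b(d+1)=b(d)+b'(d)\ge(1+\ell/n)\,b(d)\ge2^{\ell/n}b(d).$$

Applying this $k/2$ times yields $b(n-k/2)\ge2^{2L+7}r>m$. The lifts of $Z$ span at most $m$ dimensions. By Lemma 5.4 and (9), for every choice of samples,

$$\widehat Z(0)=2^{-n}|Z|<2^{-k/2}\le\tau/16. \tag{11}$$

*Dense in $A$.* Let $A_+=\{x\in A:p(x)\ge\tau/(4|A|)\}$. The other points contribute at most $\sqrt\tau/2$ to (10). By Cauchy–Schwarz, the points of $A_+$ contribute at most $\sqrt{|A_+|/|A|}$. So $|A_+|\ge\tau|A|/4$.

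While $|Z_i\cap A|<\tau|A|/8$, the next sample falls in $A_+\setminus Z_i$ with probability at least $\tau^2/32$. Samples that do so have linearly independent lifts in the span of $\phi(A)$, so there are at most $r$ of them. By the waiting bound, with probability at least $1/2$,

$$|Z\cap A|\ge\tau|A|/8. \tag{12}$$

*A large coefficient.* Let $D$ consist of the $2^k$ vectors $d$ for which $d\cdot x$ is constant on $A$, and fix $x_0\in A$. Averaging the Fourier expansion of the indicator of $Z$ over $A$ gives

$$\frac{|Z\cap A|}{|A|}=\sum_{d\in D}(-1)^{d\cdot x_0}\widehat Z(d).$$

By (11) and (12), some nonzero $d\in D$ has $|\widehat Z(d)|\ge2^{-k}\tau/16\ge2^{-2k}$. Lemma 5.5 lists it with probability at least $1/2$. □

## 6 Scope

Neither theorem assumes diagonality, positivity, a noise model or a unique closest state. Theorem 1.1 settles the dependence on $n$ of the copy complexity in the question of [2]. Its exponent in $1/\eta$ is large and has not been optimized.

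The two bounds belong to different algorithms. Theorem 1.2 uses superpolynomially many copies, and we do not obtain its running time with polynomially many. We also do not match the polynomial time of two-copy bootstrapping, and we prove no computational lower bound. Whether single copies allow polynomial time at every constant fidelity remains open.
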